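# On quasi-analyticity and the complexity of optimization over the simplex and the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth function of $m$ variables, to absolute accuracy $\epsilon$, from exact function values. The derivative of order $k$ is bounded by $M_k$, where $M$ is any log-convex sequence independent of $m$. The complexity turns out to be governed by the Denjoy–Carleman condition $\sum_k M_{k-1}/M_k=\infty$.

On the hypercube inscribed in the unit ball, with derivatives measured in the operator or Frobenius norm, polynomially many evaluations suffice for each fixed $\epsilon$ if the condition holds. If it fails, exponentially many are needed for small $\epsilon$. We determine the deterministic exponent up to a factor two in $\epsilon$.

On the standard simplex, with derivatives measured in the entrywise $\ell_p$ norm, an efficient polynomial time approximation scheme (EPTAS) exists if and only if the condition holds and $p\le2$ (randomized algorithms) or $p=1$ (deterministic algorithms). The randomized scheme extends to all convex sets of radius at most one over which linear functions can be optimized. For analytic bounds and $p\le 2$ it makes only $\mathrm{poly}(1/\epsilon)\log m$ evaluations on the simplex.

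**Keywords:** global optimization, standard simplex, hypercube, EPTAS, quasi-analytic functions, derivative free optimization

**AMS classification:** 90C60, 90C56, 90C26, 26E10.

## 1 Introduction

We consider the problem of approximating

$$\underline f:=\min\{f(x)\ :\ x\in K\} \tag{1.1}$$

from values of $f$, where $K\subset\mathbb R^m$ is convex and compact and $m$ is large. The two main examples are the standard simplex and the hypercube inscribed in the unit ball:

$$\Delta_m:=\Big\{x\in\mathbb R^m:\sum_{i=1}^m x_i=1,\ x\ge0\Big\},\qquad Q_m:=\Big[-\tfrac1{\sqrt m},\tfrac1{\sqrt m}\Big]^m .$$

De Klerk, Den Hertog and Elabwabi [8] gave polynomial time approximation algorithms on $\Delta_m$ for three classes of functions, defined by a Lipschitz condition, a bound on the Hessian, and bounds on all higher derivatives. The exponent of $m$ in their running times grows with $1/\epsilon$. They pointed out that the number of evaluations quickly becomes prohibitive, and asked for better derivative free methods with the same type of guarantee. They also contrasted the simplex with the much harder hypercube.

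This raises two questions. How smooth must $f$ be before the exponent of $m$ can be made independent of $\epsilon$? And how smooth must it be before the hypercube becomes tractable too? We answer both for classes defined by bounds on the derivatives. In each case the required growth of the bounds is quasi-analyticity, the classical condition under which a function is determined by its derivatives at one point.

### 1.1 Approximation schemes that use function values

We use absolute accuracy, called the weak sense in [8]. Algorithms receive exact values of $f$ and perform real arithmetic at unit cost. Finite precision is discussed at the end of §6.

**Definition 1.1** *An $\epsilon$-algorithm for a class $F$ of functions on $K$ evaluates $f$ at adaptively chosen points of $K$ and, for each $f\in F$, returns $x\in K$ with $f(x)\le\underline f+\epsilon$. A randomized $\epsilon$-algorithm does so with probability at least $2/3$. It uses $N$ evaluations if it never makes more than $N$, whatever the input.*

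**Definition 1.2 (PTAS/EPTAS)** *A sequence of classes, indexed by $m$, allows a PTAS if for each $\epsilon>0$ there are $\epsilon$-algorithms whose number of evaluations and operations is at most $C(\epsilon)m^{a(\epsilon)}$. It allows an EPTAS if $a$ can be taken independent of $\epsilon$.*

All our lower bounds count evaluations only and are unconditional.

### 1.2 Known complexity results

On $\Delta_m$, a PTAS is known for quadratics [6], for polynomials of fixed degree [9], and for the classes of [8]. Bernasconi et al. [5] extend the approach to simultaneous approximation of several polynomials. In all these schemes the exponent depends on $\epsilon$.

On the hypercube, Arora, Karger and Karpinski [3] gave a PTAS for dense polynomials of fixed degree. Fernandez de la Vega et al. [10] obtained approximation schemes from low rank approximations of explicitly given tensors, with error measured against the Frobenius norm.

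For general smooth functions, most of what is known concerns uniform approximation and integration. Novak and Woźniakowski [19] showed that uniform approximation on $[0,1]^m$ needs exponentially many evaluations even if all partial derivatives are bounded by one. Vybíral [20] and Hinrichs et al. [13] obtained quasi-polynomial upper bounds for classes whose Taylor series converge on the whole domain. For a single ridge function $\varphi(a^Tx)$ on the ball, finite smoothness leads to exponential complexity [18], whereas an analytic $\varphi$ can be recovered efficiently by extrapolation [21].

Randomization can help for convex symmetric classes. Kunsch [17] showed this for uniform approximation from arbitrary linear measurements, and Krieg [16] studies how large the gain can be for optimization. The closest precedent for our randomized method is due to Gunn [12]. He predicts values of an arithmetic circuit from derivatives in random directions, assuming that its Taylor coefficients decay fast in the Frobenius norm. In our setting the Taylor series may diverge, and a global minimizer has to be found.

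### 1.3 New results

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for a standard Gaussian vector. A tensor $T$ of order $k$ is identified with a $k$-linear form on $\mathbb R^m$. For $1\le p\le\infty$, $\|T\|_p$ is the $\ell_p$ norm of its $m^k$ entries, so $\|T\|_2$ is the Frobenius norm. The operator norm is

$$\|T\|_{\rm op}:=\max\{|T(v_1,\dots,v_k)|\ :\ \|v_1\|=\dots=\|v_k\|=1\}.$$

For symmetric $T$ this is the norm used in [8]. One has $\|T\|_\infty\le\|T\|_{\rm op}\le\|T\|_2$.

A compact convex set $K$ is called *admissible* if it comes with a point $c$ and a number $\rho>0$ such that

$$\{x\in\operatorname{aff}K:\|x-c\|\le\rho\}\subset K\subset\{x:\|x-c\|\le1\}.$$

Both $\Delta_m$ and $Q_m$ are admissible, with $c$ the barycentre. The orthogonal projection onto the span of $K-c$ is denoted by $\Pi$ and is assumed known. We set

$$\|y\|_K:=\max_{x\in K}|y^T(x-c)|,\qquad W(K):=\mathbb E\|\gamma\|_K^2 .$$

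Then $W(K)\le m$ always, and $W(\Delta_m)=O(\log m)$.

We will use Maurey's observation, which also underlies the Bernstein estimates in [8].

**Lemma 1.1** *If a set $V$ lies in a ball of radius $R$, then each $x\in\operatorname{conv}V$ is within distance $R/\sqrt r$ of an average of $r$ (not necessarily distinct) points of $V$.*

**Proof.** Draw $r$ independent points of $V$ with mean $x$. The expected squared distance of their average from $x$ is at most $R^2/r$. □

#### The function classes

**Assumption 1** *The sequence $M=(M_k)_{k\ge0}$ is positive, independent of $m$, and log-convex, i.e. $M_k/M_{k-1}$ is nondecreasing.*

For $\nu\in[1,\infty]\cup\{{\rm op}\}$, let $F_\nu(M,K)$ consist of the functions that are smooth near $K$ and satisfy

$$\|D^kf(x)\|_\nu\le M_k\qquad\forall x\in K,\ k\ge0. \tag{1.2}$$

The classes $F_p$ increase with $p$, and $F_2\subset F_{\rm op}\subset F_\infty$. The sequence $M$ is called *quasi-analytic* if

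$$\sum_{k\ge1}\frac{M_{k-1}}{M_k}=\infty. \tag{1.3}$$

The main example is the *analytic* sequence

$$M_k=LA^kk!\qquad(L,A>0), \tag{1.4}$$

which is the type of growth allowed in the third class of [8]. The sequence $\prod_{j\le k}j\ln(j+1)$ is also quasi-analytic, while $\prod_{j\le k}j\ln^2(j+1)$ is not.

For (1.4), the class $F_2$ contains every network $\sum_jc_j\psi(a_j^Tx+b_j)$ with logistic activation $\psi$, $\sum_j|c_j|\le L$ and $\|a_j\|\le A$, whatever the number of neurons. Indeed, $|\psi^{(k)}|\le k!$ by Cauchy's estimate. After rescaling, the dense polynomials of [3] also lie in such a class.

#### Main results

Under Assumption 1 we prove the following.

1. *The hypercube* (Theorem 4.1). Let $\nu\in\{2,{\rm op}\}$. If (1.3) holds, then polynomially many evaluations suffice for each fixed $\epsilon$. A univariate extremal problem gives the deterministic exponent, up to a factor two in $\epsilon$. If (1.3) fails, then $\Omega(e^{m/8})$ evaluations are needed for small $\epsilon$, even with randomization.

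2. *General domains* (Theorem 4.2). For the same norms, a sequence of admissible sets allows polynomially many evaluations for each $\epsilon$ in exactly two cases: (1.3) holds, or the sets can be approximated by polytopes with polynomially many vertices.

3. *An efficient scheme* (Theorem 6.1). If (1.3) holds, then $F_2$ allows a randomized EPTAS on all admissible sets with polynomial time linear optimization. For (1.4) with $A$ fixed, it uses $\mathrm{poly}(L/\epsilon)\log m$ evaluations on $\Delta_m$ and $\mathrm{poly}(L/\epsilon)\,m$ on $Q_m$.

4. *The simplex* (Theorem 6.2). The existence of an EPTAS for $F_\nu(M,\Delta_m)$ is given by the following table.

| | $\nu=1$ | $1<\nu\le2$ | $\nu>2$ or $\nu={\rm op}$ |
|---|---|---|---|
| (1.3) holds | deterministic | randomized only | none |
| (1.3) fails | none | none | none |

Sections 2 and 3 provide the tools for the first two results, and Section 5 the additional tools for the last two.

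## 2 Extrapolation of smooth functions

### 2.1 Univariate extrapolation

We need quantitative forms of both halves of the Denjoy–Carleman theorem. The first is Bang's argument [4], arranged so that it gives an explicit linear formula.

**Lemma 2.1** *Let $\eta>0$, and let the integers $n\ge\ell\ge1$ satisfy*

$$e^{-\ell}M_0\le\eta,\qquad\sum_{q=\ell+1}^{n+1}\frac{M_{q-1}}{M_q}\ge3. \tag{2.1}$$

*There are weights $w_0,\dots,w_n\in[0,1]$ such that every $g\in C^\infty[0,1]$ with $|g^{(k)}|\le M_k$ for all $k$ satisfies*

$$\Big|g(1)-\sum_{k=0}^nw_k\frac{g^{(k)}(0)}{k!}\Big|\le\eta. \tag{2.2}$$

**Proof.** For $\ell<q\le n+1$ choose steps $0\le h_q\le M_{q-1}/(3M_q)$ with sum $1$. Put $t_{n+1}=0$ and $t_{q-1}=t_q+h_q$, so that $t_\ell=1$. Define $u_{n+1,k}=g^{(k)}(0)$ for $k\le n$, and

$$u_{q-1,k}=\sum_{j=0}^{q-1-k}u_{q,k+j}\frac{h_q^j}{j!}\qquad(0\le k<q-1).$$

We claim that $|g^{(k)}(t_q)-u_{q,k}|\le e^{k-q}M_k$ for $k<q$. This is clear for $q=n+1$. If it holds for $q$, then Taylor's theorem gives

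$$|g^{(k)}(t_{q-1})-u_{q-1,k}|\le\sum_{j=0}^{q-k}e^{k+j-q}M_{k+j}\frac{h_q^j}{j!},$$

where the term $j=q-k$ bounds the remainder. By log-convexity $M_{k+j}\le M_k(M_q/M_{q-1})^j$. The sum is therefore at most $e^{k-q}M_ke^{e/3}\le e^{k-q+1}M_k$, which proves the claim.

In particular $|g(1)-u_{\ell,0}|\le\eta$. Unwinding the recursion gives $u_{\ell,0}=\sum_kw_kg^{(k)}(0)/k!$, where $w_k$ is a sum of some of the terms in the multinomial expansion of $(\sum_qh_q)^k=1$. □

If $M$ is quasi-analytic, then (2.1) can be met for every $\eta$. For (1.4) one may take

$$n=\lceil(\ell+1)e^{3A}\rceil=O_A\big(\log(2+L/\eta)\big). \tag{2.3}$$

The second half is the usual construction of cut-off functions (see [14, §1.3]).

**Lemma 2.2** *Suppose that $M$ is not quasi-analytic, and let $\delta,h>0$. There are a constant $C$ and a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[\delta,\infty)$, and $|\chi^{(k)}|\le Ch^kM_k$ for all $k$.*

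**Proof.** Put $a_j=2M_{j-1}/(hM_j)$ for $j>J$, where $J\ge1$ is so large that these numbers sum to at most $\delta/2$. Put $a_j=\delta/(2J)$ for $1\le j\le J$. Let $\chi$ be the distribution function of $\sum_ja_jU_j$, with $U_j$ independent and uniform on $[0,1]$. Differentiation turns convolution with the density of $a_jU_j$ into a difference quotient with step $a_j$. Hence $|\chi^{(k)}|\le\prod_{j\le k}2/a_j\le Ch^kM_k$. □

The extremal problem that governs the hypercube is

$$\theta_n:=\sup\big\{g(1)\ :\ g\in C^\infty[-1,1],\ \ |g^{(k)}|\le M_k\ \ \forall k,\ \ g^{(k)}(0)=0\ \ \forall k<n\big\}. \tag{2.4}$$

The numbers $\theta_n$ are positive and nonincreasing. By the two lemmas, they tend to zero if and only if $M$ is quasi-analytic.

**Lemma 2.3** *There are real weights $w_0,\dots,w_n$ such that (2.2) holds with $\eta=\theta_{n+1}$ for every $g\in C^\infty[-1,1]$ with $|g^{(k)}|\le M_k$ for all $k$.*

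**Proof.** Consider the space normed by $\sup_k\max|g^{(k)}|/M_k$. On the subspace $g(0)=\dots=g^{(n)}(0)=0$, the functional $g\mapsto g(1)$ has norm $\theta_{n+1}$. Extend it to the whole space with the same norm. The extension differs from $g\mapsto g(1)$ by a functional that vanishes on the subspace, hence by a linear combination of $g(0),\dots,g^{(n)}(0)$. □

### 2.2 Multivariate extrapolation

Let $K$ be admissible and $f\in F_{\rm op}(M,K)$. Given weights $w_k$, define

$$T_k(v_1,\dots,v_k):=\frac{w_k}{k!}D^kf(c)(\Pi v_1,\dots,\Pi v_k),\qquad P(x):=\sum_{k=0}^nT_k(x-c,\dots,x-c). \tag{2.5}$$

For $x\in K$, the function $g(t)=f(c+t(x-c))$ satisfies $|g^{(k)}|\le M_k$ on $[0,1]$. The weights of Lemma 2.1 therefore give

$$|f(x)-P(x)|\le\eta\qquad\forall x\in K. \tag{2.6}$$

If $K=Q_m$, the bounds on $g$ hold on $[-1,1]$, and the weights of Lemma 2.3 give (2.6) with $\eta=\theta_{n+1}$.

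**Lemma 2.4** *The polynomial $P$ can be computed to any prescribed accuracy from at most $\binom{m+n}n$ values of $f$.*

**Proof.** Use orthonormal coordinates in $\operatorname{aff}K$ with origin $c$. Form the Lagrange interpolant of degree $n$ on the regular simplex grid of points $h\alpha$, where $\alpha$ runs over the multi-indices with $|\alpha|\le n$. For small $h$ these points lie in $K$, and there $f$ differs from its Taylor polynomial by $O(h^{n+1})$, uniformly over the class. By scaling, the coefficients of degree $k$ of the interpolant and of the Taylor polynomial differ by $O(h^{n+1-k})$. The constants may depend on $m$. Now take $h$ small. □

## 3 Functions that are hard to detect

Let $\mathcal S$ be a family of subsets of $\{1,\dots,m\}$ of size at most $d$. For $b\in\mathbb R^{\mathcal S}$ put

$$q_b(x):=\sum_{S\in\mathcal S}b_Sx^S,\qquad x^S:=\prod_{i\in S}x_i .$$

For a polynomial $q$, write $|q|_\nu:=\max_{j\ge0}\max_{x\in K}\|D^jq(x)\|_\nu$.

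**Lemma 3.1** *Let $K=\Delta_m$ with any $\nu$, or $K=Q_m$ with $\nu\in\{2,{\rm op}\}$. If $q(x)=\sum_{k\le d}A_k(x,\dots,x)$ with symmetric tensors $A_k$, then $|q|_\nu\le d!\sum_k\|A_k\|_\nu$. For these norms one also has*

$$|q_b|_p\le(d+1)!\,\|b\|_p,\qquad\mathbb E|q_\gamma|_{\rm op}\le C_d\sqrt m .$$

**Proof.** The tensor $D^jq(x)$ is the sum over $k\ge j$ of $\frac{k!}{(k-j)!}A_k$, with $x$ substituted in $k-j$ arguments. Substituting a vector with $\|x\|\le1$ does not increase the Frobenius or operator norm. Substituting $x\in\Delta_m$ gives a convex combination of slices, and so does not increase any $\ell_p$ norm. This proves the first bound.

For $q_b$, the tensor $A_k$ has the entry $b_S/k!$ at each ordering of each $S$ of size $k$. Hence $\|A_k\|_p\le\|b\|_p$.

If $b=\gamma$, then for unit vectors $v_i$ the variable $A_k(v_1,\dots,v_k)$ is a centred Gaussian of variance at most one. For $k\ge1$, the unit sphere has a $\frac1{2k}$-net of at most $(5k)^m$ points, and $\|A_k\|_{\rm op}$ is at most twice the maximum of $|A_k|$ over $k$-tuples from this net. The expected maximum is $O_k(\sqrt m)$. □

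A value of $q_z$ is a linear measurement of $z$, and the next lemma limits what such measurements reveal. Part (i) is the standard projection argument for Gelfand widths. Part (ii) follows the information-theoretic method used in adaptive sensing [2].

**Lemma 3.2** *Let $b$ be a random vector, independent of $\gamma$, with $\mathbb E\,bb^T\preceq\lambda I$.*

*(i) Given $N$ linear functionals, there are a realization of $b$ and a vector $b'$ with $\|b'\|\le\sqrt{\lambda N}$ such that all of them vanish at $b-b'$.*

*(ii) Let a randomized algorithm make at most $N$ adaptive linear measurements of a vector $z$, and let $\sigma>0$. The joint laws of $b$ and the output, for $z=\sigma\gamma$ and for $z=b+\sigma\gamma$, are within total variation distance $\sqrt{\lambda N}/(2\sigma)$.*

**Proof.** For (i), let $b'$ be the orthogonal projection of $b$ onto the span of the functionals. Then $\mathbb E\|b'\|^2\le\lambda N$.

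For (ii), fix $b$ and the random choices of the algorithm. By the Gram–Schmidt procedure we may assume that the measurement vectors $u_1,u_2,\dots$ are orthonormal. Given the earlier answers, answer $t$ is then Gaussian with variance $\sigma^2$, and with mean $0$ or $u_t^Tb$ in the two cases. By the chain rule, the relative entropy of the first law of the answers with respect to the second is $\mathbb E\sum_t(u_t^Tb)^2/(2\sigma^2)$. This expectation is taken for $z=\sigma\gamma$, where the $u_t$ do not depend on $b$. Its average over $b$ is therefore at most $\lambda N/(2\sigma^2)$. The inequalities of Pinsker and Jensen finish the proof. □

**Lemma 3.3** *Run a randomized $\epsilon$-algorithm for $F$ on the zero function, and let $X$ consist of its evaluation points and its output. If $f\in F$ and $\underline f<-\epsilon$, then with probability at least $2/3$ the function $f$ is nonzero somewhere on $X$.*

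**Proof.** If $f$ vanishes on $X$, then the run on $f$ with the same random choices is identical. It returns a point of value $0$, and so it fails. □

## 4 Complexity analysis using extrapolation

We first treat the hypercube. In this section only evaluations are counted.

**Theorem 4.1** *Let $\nu\in\{2,{\rm op}\}$ and $n\ge1$, and consider the class $F_\nu(M,Q_m)$.*

*(a) If $\epsilon>2\theta_{n+1}$, there is a deterministic $\epsilon$-algorithm with $\binom{m+n}n$ evaluations.*

*(b) If $\epsilon<\theta_n$, every deterministic $\epsilon$-algorithm uses $\Omega(m^n)$ evaluations as $m\to\infty$. If moreover $\nu={\rm op}$, every randomized one uses $\Omega(m^{n-1})$. The constants depend on $M$, $n$ and $\epsilon$.*

*(c) If $M$ is not quasi-analytic, there is an $\epsilon>0$, independent of $m$, for which every randomized $\epsilon$-algorithm uses at least $\frac23e^{m/8}-1$ evaluations.*

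**Proof.** (a) Lemmas 2.3 and 2.4 give a polynomial within $\epsilon/2$ of $f$ on $Q_m$. Return one of its minimizers.

(b) We first replace a nearly extremal function by a polynomial. Take $g$ as in (2.4) with $g(1)>\epsilon$, and consider its Bernstein polynomials on $[-1,1]$. Their $k$th derivatives are averages of $k$th difference quotients of $g$, multiplied by a factor in $[0,1]$. These derivatives are thus bounded by $M_k$, and they converge uniformly to $g^{(k)}$.

Subtract from each Bernstein polynomial its Taylor polynomial of degree $n-1$ at $0$. This correction tends to zero and affects only derivatives of order less than $n$. After multiplying by a constant slightly below one, we obtain a polynomial $\varphi(t)=\sum_{k=n}^d\varphi_kt^k$ and a $\delta>0$ with

$$\varphi(1)\ge\epsilon+5\delta,\qquad|\varphi^{(k)}|\le M_k-2\delta\ \text{ on }[-1,1]\quad(0\le k\le d).$$

Neither depends on $m$.

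Let $a$ be a uniformly random vertex of $Q_m$. Let $\mathcal S$ consist of all sets of size between $n$ and $d$, and put $b_S=|S|!\,\varphi_{|S|}\,a^S$. The matrix $\mathbb E\,bb^T$ is diagonal, so Lemma 3.2 applies with $\lambda=O(m^{-n})$.

The polynomial $q_b$ is obtained from $\varphi(a^Tx)$ by deleting the entries with a repeated index from each tensor $a^{\otimes k}$. The deleted part has squared Frobenius norm at most $\binom k2/m$. By Lemma 3.1, $|q_b-\varphi(a^T\cdot)|_2\le\delta$ for large $m$. Since $D^k\varphi(a^Tx)=\varphi^{(k)}(a^Tx)a^{\otimes k}$ and $\|a\|=1$, we get the following implication for $z\in\mathbb R^{\mathcal S}$:

$$|q_z|_\nu\le\delta\ \Longrightarrow\ f:=-q_{b+z}\in F_\nu(M,Q_m)\ \text{ and }\ |f(x)+\varphi(a^Tx)|\le2\delta\ \ \forall x\in Q_m. \tag{4.1}$$

For such $f$ one has $\underline f\le f(a)\le-\epsilon-3\delta$.

Run a deterministic algorithm with $N$ evaluations on the zero function, and apply Lemma 3.2(i) to evaluation at its query points and its output. If $N+1$ is at most a sufficiently small constant times $m^n$, then $|q_{b'}|_2\le\delta$. The function $-q_{b-b'}$ then contradicts Lemma 3.3.

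Now let $\nu={\rm op}$ and allow randomization. By Lemma 3.1 we can take $\sigma$ to be a constant times $m^{-1/2}$, so that $|q_{\sigma\gamma}|_{\rm op}\le\delta$ with probability at least $0.9$. On the input $-q_{b+\sigma\gamma}$, with probability at least $0.6$, this event occurs and the algorithm succeeds. By (4.1) its output then satisfies $\varphi(a^Tx)\ge\delta$, and hence $|a^Tx|\ge\delta/M_1$.

On the input $-q_{\sigma\gamma}$ the output is independent of $a$. Thus $\mathbb E(a^Tx)^2\le1/m$, and the event $|a^Tx|\ge\delta/M_1$ has probability $O(1/m)$. Lemma 3.2(ii), whose proof applies equally to the joint law with $a$, gives $\sqrt{\lambda N}/(2\sigma)\ge1/2$ for large $m$. Therefore $N\ge\sigma^2/\lambda=\Omega(m^{n-1})$.

(c) Take $\chi$ and $C$ from Lemma 2.2 with $\delta=1/2$ and $h=1$, and let $\epsilon=1/(2C)$. For each vertex $a$, the function $-\chi(a^Tx-1/2)/C$ belongs to $F_2(M,Q_m)$ and has minimum $-2\epsilon$. For fixed $x\in Q_m$ and random $a$, Hoeffding's inequality gives $\Pr(a^Tx>1/2)\le e^{-m/8}$. Averaging Lemma 3.3 over $a$ yields $(N+1)e^{-m/8}\ge2/3$. □

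The factor two disappears if one asks for a uniform approximation of $f$.

**Corollary 4.1** *Let $\nu\in\{2,{\rm op}\}$, $n\ge1$ and $\theta_{n+1}<\epsilon<\theta_n$. The number of evaluations that a deterministic algorithm needs to approximate all $f\in F_\nu(M,Q_m)$ within $\epsilon$ in the supremum norm is $\Theta(m^n)$.*

**Proof.** The upper bound follows from Lemmas 2.3 and 2.4. For the lower bound, the two functions $\pm q_{b-b'}$ constructed above give the same answers and are more than $2\epsilon$ apart. □

For the analytic sequence (1.4), the function $L(1+1/A)^{-n}t^n$ is feasible in (2.4). Together with (2.3), this shows that the deterministic exponent has order $\log(L/\epsilon)$ as $\epsilon\to0$ with $A$ fixed.

For general domains, let $v(K,\delta)$ be the least number of points of $K$ whose convex hull is within distance $\delta$ of every point of $K$. The next theorem shows that extrapolation and the grid search of [8] account for all tractable cases.

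**Theorem 4.2** *Let $K_m\subset\mathbb R^m$ be admissible and $\nu\in\{2,{\rm op}\}$. The following are equivalent, both for deterministic and for randomized algorithms.*

*(i) For every $\epsilon>0$, the classes $F_\nu(M,K_m)$ have $\epsilon$-algorithms with polynomially many evaluations.*

*(ii) The sequence $M$ is quasi-analytic, or $v(K_m,\delta)$ is polynomially bounded for every $\delta>0$.*

**Proof.** If $M$ is quasi-analytic, use (2.6) and Lemma 2.4. If $v(K_m,\delta)$ is polynomially bounded, evaluate $f$ at all averages of $r$ of the corresponding points. By Lemma 1.1 the error is at most $M_1(\delta+r^{-1/2})$. Both methods are deterministic.

Conversely, assume that (i) holds for randomized algorithms and that $M$ is not quasi-analytic. Translate so that $c=0$, and fix $\delta\in(0,1)$. Take $\chi$ and $C$ from Lemma 2.2 with $h=1$, and let $\epsilon=1/(2C)$. For a unit vector $a$ put $H(a)=\max_{x\in K_m}a^Tx$. The function $-\chi(a^Tx-H(a)+\delta)/C$ belongs to the class and has minimum $-2\epsilon$. So the set $X$ of Lemma 3.3 meets the cap $\{x:a^Tx>H(a)-\delta\}$ with probability at least $2/3$.

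The unit sphere has a $\delta$-net of at most $(3/\delta)^m$ points. With positive probability, the union $V$ of $\lceil m\ln(3/\delta)\rceil$ independent copies of $X$ meets the caps of all vectors in the net. Then $\max_{x\in V}a^Tx\ge H(a)-3\delta$ for every unit vector $a$. If the algorithm uses $N$ evaluations, this gives

$$v(K_m,3\delta)\le(N+1)\lceil m\ln(3/\delta)\rceil .\qquad\square$$

## 5 Random finite differences

Computing all coefficients of $P$ costs about $m^n$ evaluations. We now show that, for $f\in F_2(M,K)$, a few random measurements contain what is needed to minimize it.

Let $M$ be quasi-analytic, and define $T_k$ and $P$ by (2.5) with the weights of Lemma 2.1. Then $\|T_k\|_2\le M_k/k!$. We put

$$B:=\sum_{k=1}^nk\,2^k\frac{M_k}{k!}. \tag{5.1}$$

Let $\|v_i\|\le\sqrt m$ and $0<h\le\rho/(n\sqrt m)$. For $1\le k\le n$, the mixed difference

$$h^{-k}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}f\Big(c+h\sum_{i\in I}\Pi v_i\Big) \tag{5.2}$$

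is the average of $D^kf(c+h\sum_it_i\Pi v_i)(\Pi v_1,\dots,\Pi v_k)$ over $t\in[0,1]^k$. Multiplied by $w_k/k!$, it gives $T_k(v_1,\dots,v_k)$ with error at most $hM_{k+1}m^{(k+1)/2}$. We call this a *measurement*. It costs at most $2^n$ evaluations, whatever the accuracy. Measurements are treated as exact in this section, and their errors are accounted for in the next.

Below, $\xi_1,\xi_2,\dots$ are independent and uniform on $\{-1,1\}^m$.

**Lemma 5.1** *Let $T'$ be obtained from a tensor $T$ by substituting $\xi_1,\dots,\xi_j$ in $j$ of its arguments. Then $\mathbb E\|T'\|_2^2=\|T\|_2^2$ and $\mathbb E\|T'\|_2^4\le3^j\|T\|_2^4$.*

**Proof.** For $j=1$ one has $\|T'\|_2^2=\xi_1^TG\xi_1$, where $G\succeq0$ has trace $\|T\|_2^2$. Its mean is $\operatorname{tr}G$, and its second moment is $(\operatorname{tr}G)^2+2\sum_{i\ne l}G_{il}^2\le3(\operatorname{tr}G)^2$. The general case follows by conditioning on one vector at a time. □

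The first consequence is an estimator of $P(x)$ whose variance does not depend on $m$. Estimators of this type appear in [15] and [12].

**Lemma 5.2** *For each $x\in K$, the random variable*

$$\Phi(x):=T_0+\sum_{k=1}^nT_k(\xi_1,\dots,\xi_k)\prod_{i=1}^k\xi_i^T(x-c)$$

*has mean $P(x)$ and standard deviation at most $B$.*

**Proof.** The mean follows from $\mathbb E\,\xi_i\xi_i^T=I$. By Lemma 5.1 and the Cauchy–Schwarz inequality, the $k$th term has second moment at most $3^k\|T_k\|_2^2$. Summing the square roots gives the bound. □

Next we recover a linear function uniformly on $K$. This is a version with random signs of the Monte Carlo method analysed in [17].

**Lemma 5.3** *For $y\in\mathbb R^m$, the vector $\hat y:=\frac1t\sum_{l=1}^t(y^T\xi_l)\xi_l$ satisfies*

$$\mathbb E\|\hat y-y\|_K^2\le8\pi\|y\|^2\,W(K)/t .$$

**Proof.** Coordinate $i$ of $\hat y-y$ is $\frac1t\sum_l\sum_{j\ne i}y_j\xi_{lj}\xi_{li}$. Let $I$ be a uniformly random subset of $\{1,\dots,m\}$. Put $\zeta_l=\sum_{j\notin I}y_j\xi_{lj}$, and let $\xi_l^I$ be $\xi_l$ with the coordinates outside $I$ set to zero. Then

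$$\hat y-y=\frac4t\,\mathbb E_I\sum_l\zeta_l\xi_l^I .$$

Given $I$, the vectors $\xi_l^I$ are independent of the numbers $\zeta_l$. By Jensen's inequality, the expected squared seminorm does not decrease if we replace each $\xi_l^I$ by $\sqrt{\pi/2}\,\gamma_l$, with independent Gaussian vectors $\gamma_l$. Indeed, $\xi_l^I$ has the law of the conditional mean of $\sqrt{\pi/2}\,\gamma_l$ given its signs on $I$. Hence

$$\mathbb E\|\hat y-y\|_K^2\le\frac{16}{t^2}\cdot\frac\pi2\cdot\mathbb E\Big(\sum_l\zeta_l^2\Big)W(K)\le\frac{8\pi\|y\|^2W(K)}t.\qquad\square$$

We can now find a bounded number of linear forms that nearly determine $P$ on all of $K$. The existence of such forms is related to the low rank approximations of [10], and the use of random gradients to the method of [11] for functions of a few linear parameters.

For each $1\le k\le n$, let $y_{k1},\dots,y_{ks}\in\mathbb R^m$ be independent copies of $T_k(\cdot,\xi_2,\dots,\xi_k)$. These vectors are not computed. For each of them we form the estimate $\hat y_{kj}$ of Lemma 5.3 from $t$ measurements with fresh signs. Let $Y$ be the $ns\times m$ matrix with rows $\hat y_{kj}^T$.

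**Lemma 5.4** *Let $t\ge8\pi W(K)$. There is a random variable $Z\ge0$ such that*

$$|P(x)-P(x')|\le n^2\|Y(x-x')\|+Z\qquad\forall x,x'\in K, \tag{5.3}$$

*and $\mathbb EZ\le2Bs^{-1/4}+11B\sqrt{W(K)/t}$. Moreover, $R:=\max_{x\in K}\|Y(x-c)\|$ satisfies $\mathbb ER^2\le4sB^2$.*

**Proof.** Put $u=x-x'$, $G_k=\mathbb E\,y_{k1}y_{k1}^T$ and $\hat G_k=\frac1s\sum_jy_{kj}y_{kj}^T$. Replace $x-c$ by $x'-c$ in one argument of $T_k$ at a time. Both vectors have norm at most one, so by Lemma 5.1

$$|P(x)-P(x')|\le\sum_{k=1}^nk\,\|T_k(u,\cdot,\dots,\cdot)\|_2=\sum_{k=1}^nk\,(u^TG_ku)^{1/2}. \tag{5.4}$$

Since $\|u\|\le2$ and $|y^Tu|\le2\|y\|_K$ for all $y$, we have

$$(u^TG_ku)^{1/2}\le\|Yu\|+2\Big(\frac1s\sum_j\|\hat y_{kj}-y_{kj}\|_K^2\Big)^{1/2}+2\|G_k-\hat G_k\|_2^{1/2}.$$

Let $Z$ be the sum over $k$ of $k$ times the last two terms. It does not depend on $x$ or $x'$, and (5.3) holds. By Lemmas 5.1 and 5.3,

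$$\mathbb E\|\hat y_{kj}-y_{kj}\|_K^2\le\frac{8\pi W(K)}t\|T_k\|_2^2,\qquad\mathbb E\|G_k-\hat G_k\|_2^2\le\frac{\mathbb E\|y_{k1}\|^4}s\le\frac{3^{k-1}}s\|T_k\|_2^4 .$$

Jensen's inequality gives the bound on $\mathbb EZ$. Finally, $R^2\le\sum_{k,j}\|\hat y_{kj}\|_K^2$, and the term with index $(k,j)$ has mean at most $4\|T_k\|_2^2$. □

## 6 Complexity analysis using random finite differences

### 6.1 An efficient scheme on convex sets

The algorithm has three steps.

1. Compute the matrix $Y$ of Lemma 5.4.
2. Find a bounded number of points of $K$ whose convex hull has nearly the same image under $Y$ as $K$. Form a regular grid on this convex hull.
3. Estimate $P$ on the grid by Lemma 5.2, and return the best grid point.

**Theorem 6.1** *Let $M$ be quasi-analytic, let $K$ be admissible, and let a number $W$ with $\max\{1,W(K)\}\le W\le m$ be given. For each $\epsilon>0$ there is a randomized $\epsilon$-algorithm for $F_2(M,K)$ that uses*

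- *at most $C_1W$ evaluations, at points chosen in advance;*
- *at most $C_2$ maximizations of linear functions over $K$;*
- *at most $C_2m^{O(1)}$ arithmetic operations, with an absolute exponent.*

*The numbers $C_1$ and $C_2$ depend only on $M$ and $\epsilon$. If $M_k=LA^kk!$, then $C_1$ and $\log C_2$ are at most $(2+L/\epsilon)^{C(A)}$.*

**Proof.** Let $\eta=\epsilon/7$. Take $n$ from Lemma 2.1 and $B$ from (5.1), and put

$$\Lambda=\lceil B/\eta\rceil,\qquad s=(40\Lambda)^4,\qquad t=\lceil(220\Lambda)^2W\rceil,\qquad r=360\,n^4s\Lambda^2 .$$

*Step 1.* Lemma 5.4 gives $\mathbb EZ\le\eta/10$. By Markov's inequality, with probability at least $0.8$ one has both $Z\le\eta$ and $R^2\le40sB^2$. The latter implies $3n^2R/\sqrt r\le\eta$.

*Step 2.* Put $H=rns$. For each integer vector $u\in[-H,H]^{ns}$, compute a maximizer $v_u$ of $u^TYx$ over $K$. Let $X\subset K$ be the set of averages of $r$ of these points. Then $|X|\le\Gamma:=(2H+1)^H$.

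For every unit vector $z\in\mathbb R^{ns}$ there is such a $u$ with $\|z-u/H\|\le\sqrt{ns}/H\le1/\sqrt r$. For $x\in K$ we then have

$$z^TY(x-v_u)\le(z-u/H)^TY(x-v_u)\le2R/\sqrt r .$$

Thus $Yx$ is within $2R/\sqrt r$ of the convex hull of the points $Yv_u$. By Lemma 1.1, there is an $x'\in X$ with $\|Y(x-x')\|\le3R/\sqrt r$. On the event of Step 1, (5.3) gives

$$\min_XP\le\min_KP+2\eta. \tag{6.1}$$

*Step 3.* With fresh signs, average $4\Lambda^2$ independent copies of the function $\Phi$. At any fixed point of $K$, the average is within $\eta$ of $P$ with probability at least $3/4$. Let $\hat P$ be the pointwise median of $\lceil8\ln(10\Gamma)\rceil$ independent averages. By Hoeffding's inequality and a union bound, $|\hat P-P|\le\eta$ on all of $X$ with probability at least $0.9$.

Return a minimizer $\hat x$ of $\hat P$ over $X$. With probability at least $0.7$, (2.6) and (6.1) give

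$$f(\hat x)\le P(\hat x)+\eta\le\min_XP+3\eta\le\underline f+6\eta .$$

*Measurement errors.* Suppose that each measurement has error at most $\tau$. Then each row of $Y$ changes by at most $\sqrt m\,\tau$ in norm. In the proof of Lemma 5.4, $Z$ increases by at most $2n^2\sqrt m\,\tau$ and $R$ by at most $\sqrt{nsm}\,\tau$. The function $\hat P$ changes by at most $nm^{n/2}\tau$ on $K$. Since $r\ge ns$, the final error increases by at most $7n^2m^{n/2}\tau$. We choose $h$ in (5.2) so that this is at most $\eta$.

*Cost.* Step 1 makes $nst$ measurements, and Step 3 makes $4n\Lambda^2\lceil8\ln(10\Gamma)\rceil$. None of their directions depends on $f$. The number of evaluations is therefore $2^n(2n\Lambda)^{O(1)}W$. The number of linear problems and the size of $X$ are at most $\Gamma=\exp((2n\Lambda)^{O(1)})$. In the analytic case, (2.3) shows that $2^n$ and $\Lambda$ are at most $(2+L/\epsilon)^{O_A(1)}$. □

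### 6.2 The standard simplex

We now show that, on the simplex, neither the growth condition nor the norm in Theorem 6.1 can be relaxed within the family (1.2). We also determine when randomization is needed.

**Theorem 6.2** *Let $\nu\in[1,\infty]\cup\{{\rm op}\}$. The classes $F_\nu(M,\Delta_m)$ allow*

*(a) a randomized EPTAS if and only if $M$ is quasi-analytic and $\nu\in[1,2]$;*

*(b) a deterministic EPTAS if and only if $M$ is quasi-analytic and $\nu=1$.*

**Proof.** Sufficiency in (a) follows from Theorem 6.1, since $F_\nu\subset F_2$ for $\nu\in[1,2]$.

*Sufficiency in (b).* Let $\eta=\epsilon/4$, and use the notation of §5. On the simplex, the rows and columns of $\Pi$ have $\ell_1$ norm at most $2$. Hence $\|T_k\|_1\le2^kM_k/k!\le B$. With $e_i$ the standard unit vectors, put

$$a_i:=\sum_{k=1}^n\|T_k(e_i,\cdot,\dots,\cdot)\|_2^2=\mathbb E\sum_{k=1}^nT_k(e_i,\xi_2,\dots,\xi_k)^2 .$$

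Then $\sum_ia_i\le B^2$. The expression under the expectation reduces to a multilinear polynomial in at most $nm$ signs. Its constant term is $a_i$, and the absolute values of its coefficients sum to at most $nB^2$.

Alon et al. [1] construct, in time polynomial in $nm/\beta$, a multiset of sign vectors of length $nm$ on which every nonconstant multilinear monomial has average at most $\beta$ in absolute value. Put $\alpha=\eta^2/(12n^4)$ and $\beta=\alpha/(2nB^2)$. Averaging sufficiently accurate measurements over this multiset gives numbers $\hat a_i$ with $|\hat a_i-a_i|\le\alpha$, at cost $C(\epsilon)m^{O(1)}$.

The set $J=\{i:\hat a_i>2\alpha\}$ has at most $B^2/\alpha$ elements, and $a_i\le3\alpha$ outside $J$. Choose $j\notin J$; if there is none, then $m$ is bounded and grid search suffices. Given $x\in\Delta_m$, obtain $x'$ by moving all the mass outside $J$ to coordinate $j$. The vector $x-x'$ is supported outside $J$ and has $\ell_1$ norm at most $2$. So (5.4) gives

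$$|P(x)-P(x')|\le2n^2\sqrt{3\alpha}=\eta .$$

The minimum of $f$ on the face with vertex set $J\cup\{j\}$ is thus at most $\underline f+3\eta$. By Lemma 1.1, the regular grid with denominator $\lceil(M_1/\eta)^2\rceil$ on this face contains a point of value at most $\underline f+4\eta$. The size of this grid is bounded independently of $m$.

*Necessity.* Fix $k\ge1$. Let $\mathcal S$ consist of the $\mu=\binom mk$ sets of size $k$, let $S$ be uniform on $\mathcal S$, and let $u_S$ be the barycentre of the face $S$. In each of the three cases below we find an $\epsilon>0$, independent of $m$, that requires $\Omega(m^{a_k})$ evaluations, where $a_k\to\infty$ as $k\to\infty$. This excludes an EPTAS.

*Case 1: $M$ is not quasi-analytic.* Take $\chi$ and $C$ from Lemma 2.2 with $\delta=1/(2k)$ and $h=1/k$, and put

$$f_S(x)=-\kappa\prod_{i\in S}\chi(x_i-\delta),\qquad\kappa=C^{-k}M_0^{1-k}.$$

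Log-convexity gives $M_iM_l\le M_0M_{i+l}$. So each partial derivative of $f_S$ of order $j$ is bounded by $k^{-j}M_j$. At most $k^j$ entries of $D^jf_S$ are nonzero, and hence $f_S\in F_1(M,\Delta_m)$. Also $f_S(u_S)=-\kappa$.

A point of $\Delta_m$ has fewer than $2k$ coordinates above $\delta$, so at most $4^k$ of the functions $f_S$ are nonzero there. For $\epsilon=\kappa/2$, Lemma 3.3 gives $N+1\ge\frac23\,4^{-k}\mu$ for every randomized algorithm.

In the other two cases, let $b$ be the unit vector of $\mathbb R^{\mathcal S}$ indexed by $S$. Then $q_b(x)=x^S$, and Lemma 3.2 applies with $\lambda=1/\mu$. Put

$$\kappa=\frac{\min_{j\le k}M_j}{2(k+1)!},\qquad\epsilon=\frac{\kappa k^{-k}}4. \tag{6.2}$$

*Case 2: deterministic algorithms and $\nu\ne1$.* By the inclusions between the classes, it suffices to treat $\nu=p\in(1,2]$. Suppose that $N+1\le\frac14\mu^{2-2/p}$. Apply Lemma 3.2(i) to the query points and the output of the run on the zero function. This gives

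$$\|b'\|_p\le\mu^{1/p-1/2}\sqrt{(N+1)/\mu}\le\tfrac12 .$$

By Lemma 3.1, $f=-\kappa q_{b-b'}$ belongs to the class. Only the monomial $x^S$ is nonzero at $u_S$, so $f(u_S)\le-\kappa k^{-k}/2<-\epsilon$. This contradicts Lemma 3.3. Therefore

$$N+1>\tfrac14\mu^{2-2/p}. \tag{6.3}$$

*Case 3: randomized algorithms, and $\nu>2$ or $\nu={\rm op}$.* We may assume $\nu\ne\infty$. Let $\sigma=\sigma_0\mu^{-1/p}$ if $\nu=p$, and $\sigma=\sigma_0m^{-1/2}$ if $\nu={\rm op}$. By Lemma 3.1 and $\mathbb E\|\gamma\|_p=O(\mu^{1/p})$, we can choose $\sigma_0>0$ independent of $m$ such that $|q_{\sigma\gamma}|_\nu\le k^{-k}/8$ with probability at least $0.9$.

On this event $f=-\kappa q_{b+\sigma\gamma}$ belongs to the class, and comparison with $u_S$ shows that every successful output satisfies $x^S\ge k^{-k}/2$. So the output satisfies this inequality with probability at least $0.6$.

On the input $-\kappa q_{\sigma\gamma}$, the output is independent of $S$. Since $\sum_Sx^S\le1$, it satisfies the inequality with probability at most $2k^k/\mu$. For large $m$, Lemma 3.2(ii) gives $N\ge\sigma^2\mu$. This has order $m^{k(1-2/p)}$ if $\nu=p$, and $m^{k-1}$ if $\nu={\rm op}$. □

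In the analytic case, the gap between randomized and deterministic algorithms is superpolynomial.

**Corollary 6.1** *Let $M_k=LA^kk!$ with $A$ fixed, let $L/\epsilon$ be sufficiently large, and let $m\ge2$. The class $F_2(M,\Delta_m)$ has a randomized $\epsilon$-algorithm with $(L/\epsilon)^{O(1)}\log m$ evaluations. Every deterministic $\epsilon$-algorithm uses at least $\frac14\binom mk-1$ evaluations, for an integer $k$ of order $\log(L/\epsilon)/\log\log(L/\epsilon)$.*

**Proof.** The first statement is Theorem 6.1. For the second, the accuracy in (6.2) is at least $Lk^{-O(k)}$, and we apply (6.3) with $p=2$. □

### Remarks

*Precision.* By (5.2), the algorithm of Theorem 6.1 tolerates errors of order $\tau(h/2)^n$ in the function values, for $h\le1$. For fixed $M$ and $\epsilon$, this amounts to $O(\log(m/\rho))$ correct digits. Some growth with $m$ is necessary. If every value may have a fixed error $\delta>0$, then for $f=-\kappa x^S$ on $\Delta_m$ the answer $0$ is permitted at a given point for all but $\kappa/\delta$ sets $S$. The argument of Case 1 then excludes an EPTAS.

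*Linear growth on the hypercube.* The factor $m$ in Theorem 6.1 is optimal on $Q_m$. Take $f(x)=\kappa z^Tx$ with $z=\gamma/\sqrt m$ and $\kappa=\min\{M_0,M_1\}/2$. With probability tending to one, $f$ belongs to the class and $\underline f\le-3\kappa/4$. Orthonormalize the $N$ query points and the output $x$, as in Lemma 3.2. This gives $\mathbb E(z^Tx)^2\le(N+1)/m$, so accuracy $\kappa/4$ requires $N=\Omega(m)$.

*Running time for the operator norm.* Theorem 4.1(a) bounds evaluations only. The class $F_{\rm op}(M,Q_m)$ contains a fixed negative multiple of the Laplacian form of every cubic graph on $m$ vertices. Maximum cut is APX-hard on cubic graphs [7], so this class has no PTAS in the Turing model unless P = NP.

## 7 Conclusion

For the classes (1.2), the Denjoy–Carleman condition decides two questions. With the operator or Frobenius norm, it separates polynomial from exponential evaluation complexity on the hypercube. With an $\ell_p$ norm, $p\le2$, it decides whether the simplex allows a randomized EPTAS. In the Frobenius case, one algorithm treats both domains, by reducing the problem to a number of linear optimization problems that does not depend on $m$.

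For analytic Frobenius bounds, the number of evaluations on the simplex is polynomial in $1/\epsilon$ and logarithmic in $m$. This removes, for that class, the obstacle identified in [8]. Our constants are large, however, and the method needs accurate function values, so we make no claim about its performance in practice.

Two gaps remain on the hypercube. One is the factor two between parts (a) and (b) of Theorem 4.1. The other is the additional factor $m$ in the randomized bounds for the operator norm.
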